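# A Short Proof of the Bicriteria Guarantee for Chance Constrained Covering with Equiprobable Scenarios

Claude

*Autonomous unpublished manuscript*

## Abstract

A chance constrained covering problem asks for a cheapest vector that meets random covering requirements except with probability $\epsilon$. For $N$ equiprobable scenarios and $\sigma\in[1,1/\epsilon)$, Ahmed and Xie proved that scaling a solution of the linear programming relaxation achieves risk at most $\sigma\epsilon$ at a cost within a factor $k/(k-\epsilon N)$ of the optimum, where $k=1+\lfloor\sigma\epsilon N\rfloor$. In this paper, we prove their theorem in full from a single inequality for the $k$-th smallest scenario variable. The proof needs no threshold set and no argument by contradiction, and it identifies the scaling factor for which their algorithm searches. We also shorten their analysis of a convex hull relaxation for right-hand-side uncertainty. With that relaxation, the worst-case ratio of the algorithm is $k/(k-\lfloor\epsilon N\rfloor)$, up to the bisection tolerance.

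## 1 Introduction

We study the chance constrained covering problem

$$
v^*=\min_{x\in\mathbb R^n_+}\left\{c^\top x:\ \mathbb P\{\tilde Ax\ge\tilde b\}\ge1-\epsilon\right\}, \tag{1}
$$

with cost vector $c\in\mathbb R^n_+$ and risk level $\epsilon\in(0,1)$. Our standing assumptions are that

- (a) $(\tilde A,\tilde b)$ is drawn uniformly from $N$ scenarios $(A^1,b^1),\dots,(A^N,b^N)$,
- (b) $A^i\in\mathbb R^{m\times n}_+$ and $b^i\in\mathbb R^m_+$ in every scenario, and
- (c) problem (1) is feasible, as it is whenever each scenario can be covered on its own.

Marking the enforced scenarios with binary variables turns (1) into

$$
v^*=\min_{x\in\mathbb R^n_+,\,z}\left\{c^\top x:\ \begin{array}{l}A^ix\ge z_ib^i\quad\forall i\in[N]\\ \sum_{i\in[N]}z_i\ge N-\epsilon N\\ z\in\{0,1\}^N\end{array}\right\}. \tag{2}
$$

Its linear programming (LP) relaxation allows $z\in[0,1]^N$.

Problem (2) is NP-hard [6], which motivates algorithms that may exceed both the risk level and the optimal cost. Swamy [7, Theorem 3.2] combined scaling with Markov's inequality for risk-averse set cover, losing a factor $\sigma>1$ in risk and a factor $\sigma/(\sigma-1)$ in fractional cost. A tradeoff of the same form appears for unbalanced graph cuts in [2]. Xie and Ahmed [8] obtained it for chance constrained covering with their Relax-and-Scale algorithm. For equiprobable scenarios, Ahmed and Xie [1, Theorem 7] sharpened the cost factor to

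$$
\gamma=\frac{k}{k-\epsilon N},\qquad\text{where } k=1+\lfloor\sigma\epsilon N\rfloor. \tag{3}
$$

This is the main new result of [1], and it remains meaningful at $\sigma=1$. Jiang and Xie [3] later proved the ratio $\lfloor\epsilon N\rfloor+1$ at $\sigma=1$ for a different algorithm.

The proofs in [1, 7] fix a threshold and bound how many scenarios fall below it. The short argument of [7] does not reach (3) as it stands. At threshold $1/\gamma$, the usual Markov inequality allows $k$ failed scenarios, which is one too many. In [1], the only proof of (3) that we know, this case is excluded by contradiction. One assumes that the threshold set is too small, checks that its complement is nonempty to obtain a strict inequality, and substitutes the assumed cardinality into the resulting estimate.

In this paper, we fix a rank instead of a threshold. Only the $k$-th smallest scenario variable matters, and one non-strict inequality bounds it and produces the constant (3). The earlier proof is already elementary, and our gain is the removal of the steps just listed. We then treat the companion result [1, Theorem 8] on a stronger relaxation, where an average of integer points replaces an analysis of extreme points. No proof below relies on a cited result.

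The inequality itself is classical: the $k$-th largest of a list of nonnegative numbers is at most their sum divided by $k$. This is the quantile form of Markov's inequality. Sorting scenario values is also standard in strengthening chance constrained formulations [4], and an order statistic serves as a scaling factor in the sampling method of [5]. Our contribution is the shorter analysis that these familiar ideas give for Relax-and-Scale.

*Notation:* We write $[N]=\{1,\dots,N\}$, $e$ for the all-ones vector, $e^i$ for the $i$-th unit vector, and $\operatorname{conv}$ for the convex hull. Floors, minima and inequalities act on vectors coordinate by coordinate.

## 2 Bicriteria approximation

A pair $(\bar x,\bar z)\in\mathbb R^n_+\times\{0,1\}^N$ is a *$(\sigma,\gamma)$-bicriteria approximate solution* of (2) if

$$
A^i\bar x\ge\bar z_ib^i\ \ \forall i\in[N],\qquad \sum_{i\in[N]}\bar z_i\ge N-\sigma\epsilon N,\qquad c^\top\bar x\le\gamma v^*.
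$$

From now on $\sigma\in[1,1/\epsilon)$, and $k$ and $\gamma$ are given by (3). Then $\epsilon N\le\sigma\epsilon N<k\le N$, so $1<\gamma<\infty$.

### 2.1 The Relax-and-Scale algorithm

Given a fractional solution $(\hat x,\hat z)$ and a factor $\tau\ge1$, put $z(\tau)=\min(\lfloor\tau\hat z\rfloor,e)$. Thus $z_i(\tau)$ is one if $\tau\hat z_i\ge1$ and zero otherwise. Call $\tau$ *accepted* if $z(\tau)$ has at most $\sigma\epsilon N$ zeros. In these terms, the algorithm analyzed in [1] reads as follows, for any tolerance $\delta>0$.

**Algorithm 1** Relax-and-Scale$(\sigma,\gamma)$

1. Find an optimal solution $(\hat x,\hat z)$ of the LP relaxation of (2).
2. Start from $l=1$ and $u=\gamma$.
3. While $u-l>\delta$, test $\tau=(l+u)/2$. Replace $u$ by $\tau$ if it is accepted, and replace $l$ by $\tau$ otherwise.
4. Return $(\bar x,\bar z)=(u\hat x,z(u))$.

### 2.2 Bicriteria analysis by sorting

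**Theorem 1** [1, Theorem 7] *Assume (a)–(c), let $\sigma\in[1,1/\epsilon)$, and let $\gamma$ be given by (3). Then Algorithm 1 returns a $(\sigma,\gamma)$-bicriteria approximate solution of (2). Moreover, $\gamma\le\sigma/(\sigma-1)$, where the right side is $+\infty$ for $\sigma=1$.*

*Proof:* Number the scenarios so that $\hat z_1\le\dots\le\hat z_N\le1$. Then

$$
N-\epsilon N\ \le\ \sum_{i\in[N]}\hat z_i\ \le\ k\hat z_k+(N-k),\qquad\text{so}\qquad\gamma\hat z_k\ge1. \tag{4}
$$

Hence $z(\gamma)$ has at most $k-1\le\sigma\epsilon N$ zeros, and the initial value $u=\gamma$ is accepted. Step 3 replaces $u$ only by smaller accepted values, so the final $u$ is accepted and is at most $\gamma$. Scaling gives

$$
A^i\bar x\ge u\hat z_ib^i\ge\bar z_ib^i\quad\forall i\in[N],\qquad c^\top\bar x=u\,c^\top\hat x\le uv^*\le\gamma v^*.
$$

Finally, $k>\sigma\epsilon N$ gives $1/\gamma=1-\epsilon N/k>1-1/\sigma$. $\square$

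This completes the proof of the main theorem. Any additional deterministic covering constraints are also preserved, since $u\ge1$.

The same ordering tells us where the bisection ends.

**Corollary 1** *In the setting of Theorem 1, let $t$ be the $k$-th smallest coordinate of $\hat z$. A factor $\tau\ge1$ is accepted if and only if $\tau\ge1/t$, and Algorithm 1 stops with $1/t\le u\le1/t+\delta$.*

*Proof:* By (4), $1\le1/t\le\gamma$. The vector $z(\tau)$ has at most $k-1\le\sigma\epsilon N$ zeros when $\tau t\ge1$, and at least $k>\sigma\epsilon N$ zeros otherwise. This proves the first claim. It follows that $l\le1/t\le u$ throughout Step 3, which ends with $u-l\le\delta$. $\square$

One may therefore omit the bisection and scale by $1/t$ directly.

**Remark 1** The proof adapts to unequal probabilities $p_i$. The probability constraint becomes $\sum_ip_iz_i\ge1-\epsilon$, and $\tau$ is accepted when the zeros of $z(\tau)$ have total probability at most $\sigma\epsilon$. After sorting, let $j$ be the first index with $P:=p_1+\dots+p_j>\sigma\epsilon$. In place of (4) we have

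$$
1-\epsilon\le P\hat z_j+(1-P),
$$

so every $\tau\ge P/(P-\epsilon)$ is accepted. For $\sigma>1$, this recovers the ratio $\sigma/(\sigma-1)$ of [8] for finite distributions. If all $p_i$ are multiples of $1/Q$ for a positive integer $Q$, then $P\ge(1+\lfloor\sigma\epsilon Q\rfloor)/Q$, and we obtain (3) with $Q$ in place of $N$. The possibility of an extension to rational probabilities is noted in [1].

### 2.3 Effect of a convex hull relaxation

Suppose now that only the right-hand side is random, so that $A^i=A$ for all $i$. Following [1], define

$$
Y=\left\{(y,z)\in\mathbb R^m\times\{0,1\}^N:\ y\ge z_ib^i\ \ \forall i\in[N],\ \ \sum_{i\in[N]}z_i\ge N-\epsilon N\right\},
$$

and let Step 1 of the algorithm solve

$$
\min_{x\in\mathbb R^n_+,\,y,\,z}\left\{c^\top x:\ Ax\ge y,\ (y,z)\in\operatorname{conv}(Y)\right\}. \tag{5}
$$

Theorem 8 of [1] states that the ratio $\gamma$ remains valid and is tight for this variant. Its proof of tightness takes $\epsilon N$ to be an integer. To handle every value of $\epsilon N$, set

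$$
r=\lfloor\epsilon N\rfloor,\qquad\gamma_0=\frac{k}{k-r}\le\gamma.
$$

**Example 1** *For $\theta\in(0,1]$, take variables $x_0,x_1,\dots,x_k\ge0$ and data*

$$
c^\top x=\theta x_0+\frac1k\sum_{j\in[k]}x_j,\qquad(Ax)_j=x_0+x_j\ \ \forall j\in[k],\qquad b^i=\begin{cases}e^i&i\le k,\\0&i>k.\end{cases}
$$

**Theorem 2** *Assume (a)–(c) with $A^i=A$ for all $i$. Let $\sigma\in[1,1/\epsilon)$, and run Algorithm 1 with $\gamma$ from (3) and with relaxation (5).*

- *(i) The output is a $(\sigma,\min\{\gamma,\gamma_0+\delta\})$-bicriteria approximate solution of (2).*
- *(ii) In Example 1 we have $v^*>0$, and some optimal solution of (5) leads to an output of cost at least $\theta\gamma_0v^*$. If $\theta<1$, every optimal solution does.*

*In particular, when $\epsilon N$ is an integer, the ratio $\gamma$ is valid and tight.*

*Proof:* (i) Every point of $Y$, and hence of $\operatorname{conv}(Y)$, satisfies

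$$
y\ge z_ib^i\ \ \forall i\in[N],\qquad0\le z\le e,\qquad\sum_{i\in[N]}z_i\ge N-r. \tag{6}
$$

So an optimal solution of (5) yields a feasible point $(\hat x,\hat z)$ of the LP relaxation of (2). Its cost is at most $v^*$, because any feasible point of (2) extends to one of (5) by setting $y=Ax$. These are the only properties used in the proofs of Theorem 1 and Corollary 1. Moreover, (6) lets us replace $\epsilon N$ by $r$ in (4), which gives $1/t\le\gamma_0$. Thus $u\le\min\{\gamma,\gamma_0+\delta\}$, and the output costs at most $uv^*$.

(ii) Discard $r$ of the first $k$ scenarios, and cover each remaining scenario $j\in[k]$ by setting $x_j=1$. This shows that $v^*\le(k-r)/k=1/\gamma_0$. On the other hand, (6) implies that every feasible point of (5) satisfies

$$
c^\top x\ \ge\ \frac\theta k\sum_{j\in[k]}(x_0+x_j)\ \ge\ \frac\theta k\sum_{j\in[k]}z_j\ \ge\ \frac{\theta(k-r)}{k}=\frac\theta{\gamma_0}. \tag{7}
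$$

In particular, $v^*>0$.

For each $r$-element subset of $[k]$, take the binary vector $z$ that vanishes exactly on that subset, and put $y=(z_1,\dots,z_k)$. These points lie in $Y$. By symmetry, their average is

$$
\hat y=\frac{e}{\gamma_0},\qquad\hat z=\Big(\underbrace{\tfrac1{\gamma_0},\dots,\tfrac1{\gamma_0}}_{k},1,\dots,1\Big).
$$

Together with $\hat x=(1/\gamma_0,0,\dots,0)$, this point is feasible for (5) and attains the bound (7), so it is optimal. Here $t=1/\gamma_0$. Corollary 1 gives $u\ge\gamma_0$, and therefore $c^\top\bar x\ge\theta\ge\theta\gamma_0v^*$.

Now let $\theta<1$. At any optimal solution, the three inequalities in (7) are equalities. In turn, they force $x_j=0$, $z_j=x_0$ and $z_j=1/\gamma_0$ for all $j\in[k]$. By (6), the other coordinates of $z$ equal one. Hence $(x,z)=(\hat x,\hat z)$, and the same cost bound applies.

The last assertion follows by taking $\theta=1$, since $\gamma_0=\gamma$ when $\epsilon N$ is an integer. $\square$

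The two-level form of $\hat z$ comes from [1, Example 4]. Writing it as an average of points of $Y$ spares us a description of $\operatorname{conv}(Y)$. Letting $\theta\uparrow1$ shows that no rule for choosing among optimal solutions of (5) brings the worst-case ratio below $\gamma_0$.

When $\epsilon N$ is an integer, (7) also holds over the ordinary LP relaxation, so the same example shows that Theorem 1 is tight. When $\epsilon N$ is not an integer and $\delta<\gamma-\gamma_0$, part (i) gives a ratio strictly below $\gamma$. The integrality assumption in the tightness proof of [1, Theorem 8] is therefore necessary for small tolerances.

## 3 Some remaining questions

The analysis above reduces Relax-and-Scale to one order statistic of the fractional solution. Two questions lie beyond it. First, Example 1 limits only uniform scaling, and the instance itself is easy to solve exactly. A rounding method that scales coordinates differently might make better use of relaxation (5). Second, the proof of Theorem 1 needs deterministic constraints to survive multiplication by a factor $u\ge1$. Upper bounds on $x$ generally do not, and it would be useful to know which classes of capacitated covering problems admit a comparable guarantee.
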